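# Change-point detection via the double CUSUM statistic: a short consistency proof and a necessary correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the consistency theory of the double CUSUM statistic of Cho (2016). Its main theorem, on binary segmentation, is false for the algorithm as printed: we give a counterexample with two series and two change-points. The published proof analyses a slightly different estimator, which maximises the CUSUM of the selected projection once more before splitting. For that estimator we prove the theorem under the original assumptions, with a sharper rate and a wider range of test criteria. We also prove the single change-point theorems exactly as stated, with no change to the estimator. The proofs are self-contained and rest on one inequality, obtained by evaluating the observed partial sums at three points.

**Keywords and phrases:** change-point analysis, panel data, CUSUM statistics, binary segmentation.

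## 1. Introduction

A large collection of time series is often modelled as stationary apart from a few unknown dates at which some of the series shift in mean. Thus
$$
x_{j,t}=f_{j,t}+\varepsilon_{j,t},\qquad 1\le j\le n,\quad 1\le t\le T, \tag{1}
$$
where each signal is piecewise constant and $n$ may grow with $T$. Cho (2016) aggregates the $n$ CUSUM series into the double CUSUM (DC) statistic and applies it recursively by binary segmentation (DCBS). Theorems 3.1–3.2 of that paper treat at most one change-point. Its main result, Theorem 3.3, asserts that DCBS recovers the number and locations of multiple change-points.

Our aim is a short proof of these results. One qualification is unavoidable: **the main theorem is false for the printed algorithm, so we do not prove it in that form.** The DC statistic is not convex, and it can peak between two change-points even without noise. We prove the full conclusion for the split point that the published proof actually studies.

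### 1.1. Literature review

Consistency proofs for binary segmentation go back to Vostrikova (1981) and Venkatraman (1992). The usual route has three stages:

1. show that the noiseless CUSUM peaks at a change-point;
2. bound its decay away from the peak;
3. compare this decay with the noise.

The second stage is the case analysis in Venkatraman's Lemma 2.6, on which the correction to Cho and Fryzlewicz (2015) also relies. For the third, Fryzlewicz (2014) used a decomposition of least-squares fits; see Wang, Yu and Rinaldo (2020) for a repaired analysis of wild binary segmentation along these lines. Cho (2016) follows this route in nine lemmas, importing four of Venkatraman's.

Several ideas used below are known. The piecewise quasiconvexity of the noiseless CUSUM appears in Venkatraman (1992) and is exploited by Kovács et al. (2020). Dümbgen (1991) and Ben Hariz, Wylie and Zhang (2007) locate a single change with general seminorms. Wang and Samworth (2018) estimate a projection and then maximise its CUSUM. Wang, Yu and Rinaldo (2021) reduce binary segmentation in the operator norm to a univariate problem. Our induction over intervals and our bounds for stopping and detection are versions of standard ones; compare Section 8.3 of Cho (2016).

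To our knowledge, the counterexample and the localisation argument are new. The latter replaces all three stages above. At the maximiser, the observed partial sums touch a strictly concave curve from below, so they must bend. The bend is a difference of two adjacent sample means, and between consecutive change-points this is pure noise. It can be large enough only if one of the two samples is short.

### 1.2. Outline of the paper

Section 2 defines the statistic and the two split points. Section 3 states the results, with Theorems 3.1–3.3 numbered as in Cho (2016). Section 4 concludes, and Section 5 contains the proofs.

## 2. Double CUSUM statistic

Let $\eta_1<\dots<\eta_N$ be the change-points in (1), with $\eta_0=0$ and $\eta_{N+1}=T$. Fix $\varphi\in[0,1]$ and put
$$
\delta_{j,r}=f_{j,\eta_r+1}-f_{j,\eta_r},\qquad \Pi_r=\{j:\delta_{j,r}\ne0\},\qquad m_r=|\Pi_r|\ge1,
$$
$$
\tilde\delta_r=\frac1{m_r}\sum_{j\in\Pi_r}|\delta_{j,r}|,\qquad \Delta=\min_{1\le r\le N}m_r^\varphi\tilde\delta_r,\qquad \epsilon_T=n^{2\varphi}\Delta^{-2}\log^2T .
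$$

Given scale estimates $\hat\sigma_j$, let $\mathbf z_t=(x_{j,t}/\hat\sigma_j)_{j\le n}$. Write $\bar{\mathbf z}_{u,v}$ for its mean over $u<t\le v$, and likewise for other sequences. On an interval $(s,e]$, which is $[s+1,e]$ in Cho's notation, the vector of CUSUMs is
$$
\mathcal X_b=w_b(\bar{\mathbf z}_{s,b}-\bar{\mathbf z}_{b,e}),\qquad w_b=\sqrt{\frac{(b-s)(e-b)}{e-s}} .
$$
For $\mathbf y\in\mathbb R^n$ with ordered moduli $|y_{(1)}|\ge\dots\ge|y_{(n)}|$, define
$$
\mathcal D_m(\mathbf y)=a_m\Big(\frac1m\sum_{j\le m}|y_{(j)}|-\frac1{2n-m}\sum_{j>m}|y_{(j)}|\Big),\qquad a_m=\Big\{\frac{m(2n-m)}{2n}\Big\}^{\varphi}, \tag{2}
$$
and $\mathcal D=\max_{1\le m\le n}\mathcal D_m$. Note that $m^\varphi/2\le a_m\le n^\varphi$.

Let $d_T=\lfloor C\log^2T\rfloor$ for a fixed $C>0$. The test statistic is
$$
\mathcal T_{s,e}=\max_{b\in\mathcal B}\mathcal D(\mathcal X_b),\qquad \mathcal B=\{s+d_T+2,\dots,e-d_T-1\},
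$$
taken as zero if $\mathcal B$ is empty. For a single change-point, Cho's search set also contains $d_T+1$; our proofs apply to either convention.

Let $(\hat b,\hat m)$ maximise $\mathcal D_m(\mathcal X_b)$, with ties broken arbitrarily. Freezing the ordering and signs of $\mathcal X_{\hat b}$ in (2) gives a projection vector $\mathbf p$. Its $j$th entry is the sign of the $j$th coordinate of $\mathcal X_{\hat b}$, multiplied by $a_{\hat m}/\hat m$ for the $\hat m$ largest moduli and by $-a_{\hat m}/(2n-\hat m)$ for the others. Hence
$$
\langle\mathbf p,\mathcal X_{\hat b}\rangle=\mathcal T_{s,e},\qquad \|\mathbf p\|_1\le2n^\varphi . \tag{3}
$$
The *printed* split point is $\hat b$. The *projected* split point is
$$
\tilde b=\arg\max_{b\in\mathcal B}|\langle\mathbf p,\mathcal X_b\rangle| .
$$
It costs one more pass over the CUSUMs and needs no tuning parameter.

**Remark 2.1.** Cho's localisation result, Lemma 8.9, is stated for $\tilde b$. The identification of $\tilde b$ with $\hat b$ rests on the claim, in Section 8.2 of that paper, that the signs used in (2) maximise the expression among all choices of signs. They do not: reversing the sign of a nonzero term in the subtracted sum increases it.

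## 3. Consistency of the double CUSUM statistic

### 3.1. Single change-point detection

The conditions are those of Cho (2016), with constants independent of $j$ and $T$.

- **(A1)** Each $(\varepsilon_{j,t})_t$ is stationary and centred, and $\mathbb E\varepsilon_{j,t}^k\le C_\varepsilon^{k-2}k!\,\mathbb E\varepsilon_{j,t}^2$ for $k\ge3$. Its strong mixing coefficients obey $\alpha_j(k)\le C_\alpha\mu^k$ with $0<\mu<1$. Its long-run variance $\sigma_j^2$ lies in $[\sigma_*^2,\sigma^{*2}]$, where $\sigma_*>0$.
- **(A2)** $n$ is of order $T^\omega$ for some $\omega\ge0$.
- **(A3)** $|f_{j,t}|\le\bar f$ for all $j,t$.
- **(A4)** $\eta_1\wedge(T-\eta_1)>cT^\beta$, where $c>0$ and $0<\beta\le1$.
- **(A5)** $\Delta T^{\beta/2}/(n^\varphi\log T)\to\infty$, that is, $\epsilon_T=o(T^\beta)$.
- **(A6)** $\mathbb P(\max_j|\hat\sigma_j^2-\sigma_j^2|\le\sigma_*^2/2)\to1$.

Dependence across series is unrestricted. We write $\pi$ for the test criterion.

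**Theorem 3.1.** *Let $N=0$ and assume (A1)–(A3) and (A6). There is $C'>0$ such that $\mathbb P(\mathcal T_{0,T}>\pi)\to0$ whenever $\pi>C'n^\varphi\log T$.*

**Theorem 3.2.** *Let $N=1$ and assume (A1)–(A6). There are $C'',c_0>0$ such that, whenever $\pi<C''\Delta T^{\beta/2}$, the printed split point on $(0,T]$ satisfies*
$$
\mathbb P\big(\mathcal T_{0,T}>\pi\ \text{ and }\ |\hat b-\eta_1|<c_0\epsilon_T\big)\to1 .
$$

### 3.2. Binary segmentation for multiple change-point detection

**The DCBS algorithm.** Start from $(s,e]=(0,T]$.

- **Step 1.** If $\mathcal T_{s,e}\le\pi$, stop on this interval.
- **Step 2.** Otherwise record a split point $b$ and repeat on $(s,b]$ and $(b,e]$.

The *printed algorithm* takes $b=\hat b$, and the *projected algorithm* takes $b=\tilde b$. Denote the recorded points by $\hat\eta_1<\dots<\hat\eta_{\hat N}$. Cho's further conditions are as follows.

- **(B1)** $\eta_{r+1}-\eta_r\ge cT^\beta$ for $0\le r\le N$, where $c>0$ and $6/7<\beta\le1$.
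- **(B2)** $\Delta T^{7\beta/4-3/2}/(n^\varphi\log T)\to\infty$.

**Theorem 3.3.** *Let $N\ge1$, assume (A1)–(A3), (A6) and (B1)–(B2), and put $\rho_T=T^{4(1-\beta)}\epsilon_T$. There are $C',C'',c_0>0$ such that, whenever*
$$
C'n^\varphi\sqrt{\rho_T}<\pi<C''\Delta T^{\beta-1/2},
$$
*the projected algorithm satisfies*
$$
\mathbb P\big(\hat N=N\ \text{ and }\ |\hat\eta_r-\eta_r|<c_0\rho_T\text{ for }1\le r\le N\big)\to1 .
$$
*If $N=1$ or $n=1$, the same holds for the printed algorithm.*

Cho's statement has $T^{5(1-\beta)}\epsilon_T$ in place of $\rho_T$, both in the error bound and in the range of $\pi$. Theorem 3.3 therefore gives that conclusion on that whole range. As there, $N$ may grow with $T$.

The next result shows that the printed algorithm already fails when $n=N=2$.

**Theorem 3.4.** *Let $n=2$ and $\varphi\in[0,1]$. Let the noise be i.i.d. standard normal, let the $\hat\sigma_j$ be any estimates satisfying (A6), and let $T\to\infty$ through multiples of 50. For each statement below there are signals with exactly two change-points, $\eta_1=0.48T$ and $\eta_2=0.52T$, with $|f_{j,t}|\le3$ and all $|\delta_{j,r}|\ge1$, for which it holds with probability tending to one.*

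*(a) For every $\pi$, the output of the printed algorithm is empty or contains a point farther than $T/100$ from both change-points.*

*(b) For $\pi=T^{2/5}$, that output contains no point within $T^{3/4}/2$ of $\eta_1$.*

These signals satisfy (B1)–(B2) with $\beta=1$, where the claimed error is $O(\log^2T)$. The criterion $T^{2/5}$ is eventually admissible whatever $C'$ and $C''$ are. By (b), deleting estimates afterwards, as in Cho's Remark 3.4, cannot restore the theorem.

**Remark 3.1 (Combined statistic).** Our proofs of Theorems 3.1–3.3 use the weights only through the bounds $0<a_m\le n^\varphi$, $a_{m_r}\tilde\delta_r\ge\Delta/2$ and $\Delta\le2\bar fn^\varphi$. If $n\to\infty$ and $0\le\gamma_n=o(\sqrt n)$, these eventually hold with $\varphi=1/2$ for
$$
a_m=\gamma_n+\sqrt{m(2n-m)/(2n)},\qquad \Delta=\min_r(\gamma_n\vee\sqrt{m_r})\tilde\delta_r .
$$
This gives Cho's Theorem 4.1(a) as stated, and Theorem 4.1(b) for the projected algorithm.

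## 4. Conclusions

One inequality, Lemma 5.2, gives the localisation rate in both settings. With a single change-point it needs only homogeneity and a Lipschitz bound, which the DC statistic has. With several it also needs convexity, which the projection supplies. We note two further points.

- The proof of Theorem 3.3 also covers splitting at the maximiser of (2) with its subtracted sum omitted, while keeping the test unchanged. That statistic is convex, dominates $\mathcal D$ and satisfies (6) below.
- DCBS is used in later work, such as Barigozzi, Cho and Fryzlewicz (2018). We have not examined whether the models there exclude the behaviour in Theorem 3.4.

## 5. Proofs

### 5.1. Preliminary results

Throughout, $T$ is sufficiently large. The first lemma is a routine noise bound of the kind given by Bernstein inequalities for mixing sequences (Bosq, 1998; Merlevède, Peligrad and Rio, 2011). We prove it directly, using the classical covariance argument found in Rio (1993).

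**Lemma 5.1.** *Under (A1)–(A2) there is $K_0$ such that, with probability tending to one,*
$$
\Big|\sum_{t=u+1}^v\varepsilon_{j,t}\Big|\le K_0\sqrt{v-u}\,\log T\quad\text{for all } j\le n\text{ and } 0\le u<v\le T\text{ with } v-u>d_T .
$$

*Proof.* The moment condition with $k=4$ gives $\mathbb E\varepsilon_{j,t}^2\le24C_\varepsilon^2$. Summing the even moments then gives $\mathbb E\cosh\{\varepsilon_{j,t}/(2C_\varepsilon)\}\le9$. As the noise is centred, there are constants $A,\theta_0>0$ with $\mathbb E\exp(\theta\varepsilon_{j,t})\le\exp(A\theta^2)$ for $|\theta|\le2\theta_0$.

Fix $j,u,v$ and let $\ell=v-u>C\log^2T$. For a constant $\kappa\ge1$, put
$$
L=\lceil\kappa\log T\rceil,\qquad \zeta=\kappa\sqrt\ell,\qquad \theta=\theta_0\sqrt{C/\ell}\,\log T\le\theta_0 .
$$
Let $Z_1,\dots,Z_k$ be the summands whose times lie in one residue class modulo $L$, so that $k\le2\ell/\log T$. Stop their partial sums on exceeding $\zeta$: set $S_0=0$ and $S_i=S_{i-1}+Z_i\mathbb I(S_{i-1}\le\zeta)$.

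Put $U=\exp(\theta S_{i-1})\mathbb I(S_{i-1}\le\zeta)$ and $V=\exp(\theta Z_i)$. Integrating the covariances of $\mathbb I(U>x)$ and $\mathbb I(V>y)$ gives
$$
\operatorname{cov}(U,V)\le\exp(\theta\zeta)\int_0^\infty\min\{\alpha_j(L),y^{-2}\mathbb EV^2\}\,dy\le A'\exp(\theta\zeta)\mu^{L/2}
$$
for a constant $A'$. Since $\exp(\theta S_i)=\exp(\theta S_{i-1})+U(V-1)$,
$$
\mathbb E\exp(\theta S_i)\le\exp(A\theta^2)\,\mathbb E\exp(\theta S_{i-1})+A'\exp(\theta\zeta)\mu^{L/2}.
$$
Iteration and Markov's inequality yield
$$
\mathbb P\Big(\sum_iZ_i>\zeta\Big)\le\mathbb P(S_k>\zeta)\le T^{2AC\theta_0^2}\big(T^{-\kappa\theta_0\sqrt C}+A'T\mu^{L/2}\big)\le T^{-\omega-4}
$$
once $\kappa$ is large. The same holds for $-Z_i$. Take a union bound over the at most $2nT^3$ choices of sign, $j$, $u$, $v$ and class. Adding the classes bounds each full sum by $L\zeta\le2\kappa^2\sqrt\ell\log T$. ∎

Write $\mathbf z_t=\mathbf g_t+\boldsymbol\xi_t$ for the scaled signal and noise. From now on we argue deterministically on the intersection of the events in (A6) and Lemma 5.1. There $\sigma_*/2\le\hat\sigma_j\le2\sigma^*$. With $K=4K_0/\sigma_*$ and $\lambda=K\log T$,
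$$
\|\bar{\boldsymbol\xi}_{u,b}-\bar{\boldsymbol\xi}_{b,v}\|_\infty\le\lambda/\sqrt\ell\qquad\text{whenever }\ \ell=(b-u)\wedge(v-b)>d_T . \tag{4}
$$
Since $w_b^2\le(b-s)\wedge(e-b)$, the noise contributes at most $\lambda$ to each coordinate of $\mathcal X_b$ for $b\in\mathcal B$. We also use
$$
w_b\le\sqrt T/2,\qquad \log T\le2\bar f\sqrt{\epsilon_T}, \tag{5}
$$
the latter because $\Delta\le2\bar fn^\varphi$.

Each ordered modulus is 1-Lipschitz in $\|\cdot\|_\infty$, and the absolute coefficients in (2) sum to at most $2n^\varphi$. With (3), this shows that both $\nu=\mathcal D$ and $\nu=|\langle\mathbf p,\cdot\rangle|$ satisfy
$$
\nu(a\mathbf y)=|a|\,\nu(\mathbf y),\qquad |\nu(\mathbf y)-\nu(\mathbf y')|\le2n^\varphi\|\mathbf y-\mathbf y'\|_\infty . \tag{6}
$$

As $(n-m)/(2n-m)\le1/2$, the subtracted term in (2) is at most half of the first. Hence $\mathcal D$ is nonnegative and dominates each of the seminorms
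$$
\mathcal N_r(\mathbf y)=\frac{a_{m_r}}{2m_r}\sum_{j\in\Pi_r}|y_j| .
$$
The jump of $\mathbf g_t$ at $\eta_r$ has $\mathcal N_r$-value at least $\Delta/(8\sigma^*)$. Suppose that $\epsilon_T=o(T^\beta)$, and that $\mathbf g_t$ is constant on $(u,\eta_r]$ and on $(\eta_r,v]$, both of length at least $cT^\beta/2$. Then (4) gives
$$
\mathcal N_r(\bar{\mathbf z}_{u,\eta_r}-\bar{\mathbf z}_{\eta_r,v})\ge\frac{\Delta}{8\sigma^*}-O(n^\varphi\lambda T^{-\beta/2})\ge c_1\Delta,\qquad c_1=\frac1{10\sigma^*}. \tag{7}
$$

Finally, let $\mathbf Y_b=\sum_{t=s+1}^b(\mathbf z_t-\bar{\mathbf z}_{s,e})$. Then $\mathbf Y_s=\mathbf Y_e=\mathbf 0$, and $\mathbf Y_b=w_b\mathcal X_b$ for $s<b<e$.

**Lemma 5.2 (Three-point inequality).** *Let $\nu\ge0$ satisfy (6), and let $b$ attain $M=\max_{t\in\mathcal B}\nu(\mathcal X_t)$. For $u<b<v$ in $\mathcal B\cup\{s,e\}$, put*
$$
R=4n^\varphi w_b\|\bar{\mathbf z}_{u,b}-\bar{\mathbf z}_{b,v}\|_\infty .
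$$

*(a) If $\nu$ is convex, then $M(v-u)/(e-s)\le R$.*

*(b) If $u=s$ or $v=e$, then $M\le R$, whether or not $\nu$ is convex.*

*Proof.* Write $b=\theta u+(1-\theta)v$ and $\bar w=\theta w_u+(1-\theta)w_v$. We have $\nu(\mathbf Y_b)=Mw_b$, and $\nu(\mathbf Y_t)\le Mw_t$ for $t=u,v$. Therefore
$$
\nu\big(\theta\mathbf Y_u+(1-\theta)\mathbf Y_v\big)\le M\bar w .
$$
In (a) this is convexity. In (b) it is homogeneity, since one of the two vectors vanishes. Moreover,
$$
\mathbf Y_b-\theta\mathbf Y_u-(1-\theta)\mathbf Y_v=\theta(1-\theta)(v-u)(\bar{\mathbf z}_{u,b}-\bar{\mathbf z}_{b,v}).
$$
The Lipschitz bound in (6) now gives
$$
M(w_b^2-\bar w^2)\le2w_b\,M(w_b-\bar w)\le\theta(1-\theta)(v-u)R .
$$
Since $w_t^2$ is quadratic in $t$ with leading coefficient $-1/(e-s)$,
$$
w_b^2-\bar w^2=\theta(1-\theta)\Big\{\frac{(v-u)^2}{e-s}+(w_u-w_v)^2\Big\}.
$$
Dropping the last square proves (a). If $u=s$ or $v=e$, the expression in braces equals $v-u$, which proves (b). ∎

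### 5.2. Proofs of Theorems 3.1–3.2

If $N=0$, then $\mathcal T_{0,T}\le2n^\varphi\lambda$ by (4) and (6). This proves Theorem 3.1 with $C'=2K$.

Let $N=1$ and $\eta=\eta_1$. By (A4), $\eta\in\mathcal B$ and $w_\eta^2\ge cT^\beta/2$. Thus (7) gives $\mathcal T_{0,T}\ge c_1\Delta w_\eta$, which exceeds $\pi$ if $C''=c_1\sqrt{c/2}$.

Put $b=\hat b$ and $h=|b-\eta|$. Since $d_T=O(\epsilon_T)$ by (5), we may assume $h>d_T$. Take $(u,v)=(\eta,T)$ if $b>\eta$, and $(u,v)=(0,\eta)$ otherwise. The signal is constant on $(u,v]$, and $(b-u)\wedge(v-b)\ge h\wedge w_b^2$. Also $w_b\le w_\eta+\sqrt h$, because $t\mapsto w_t^2$ is 1-Lipschitz. Lemma 5.2(b) with $\nu=\mathcal D$, followed by (4), gives
$$
c_1\Delta w_\eta\le\mathcal T_{0,T}\le4n^\varphi\lambda\Big(1\vee\frac{w_b}{\sqrt h}\Big)\le4n^\varphi\lambda\Big(1+\frac{w_\eta}{\sqrt h}\Big).
$$
By (A5), $4n^\varphi\lambda\le c_1\Delta w_\eta/2$. Hence $h\le(8K/c_1)^2\epsilon_T$. ∎

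### 5.3. Proof of Theorem 3.3

Let $G=4\bar f/\sigma_*$, which bounds every $\|\mathbf g_t-\mathbf g_{t'}\|_\infty$. Choose, in this order,
$$
C''=\frac{cc_1}4,\qquad c_0>\Big(\frac{4K}{cC''}\Big)^2,\qquad C'=2G\sqrt{2c_0}+4\bar fK .
$$
By (5), we may take $c_0$ so large that $h=c_0\rho_T\ge d_T+2$. Condition (B2) gives $\rho_T=o(T^{1-\beta/2})$, so $h=o(T^\beta)$ and (7) is available.

Say that $(s,e]$ has *type* $(i,k)$, where $i<k$, if $|s-\eta_i|<h$ and $|e-\eta_k|<h$. Consider such an interval.

*Stopping.* Let $b\in\mathcal B$, and suppose that either $k=i+1$ or $(b-s)\wedge(e-b)\le2h$. Then the signal contributes at most $G\sqrt{2h}$ to each coordinate of $\mathcal X_b$. In the first case this is the Cauchy–Schwarz inequality: a CUSUM is an inner product with a unit vector orthogonal to constants, and $\mathbf g_t$ is constant apart from at most $2h$ times. In the second case it follows from $w_b\le\sqrt{2h}$. In both cases, every $\nu$ satisfying (6) has
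$$
\nu(\mathcal X_b)\le2n^\varphi(G\sqrt{2h}+\lambda)\le C'n^\varphi\sqrt{\rho_T}<\pi . \tag{8}
$$
In particular, the algorithm stops if $k=i+1$.

*Detection.* Let $k>i+1$, $\eta=\eta_{i+1}$ and $H=\lceil cT^\beta/2\rceil$. The points $\eta$ and $\eta\pm H$ lie in $\mathcal B$, and
$$
H(\bar{\mathbf z}_{\eta-H,\eta}-\bar{\mathbf z}_{\eta,\eta+H})=2\mathbf Y_\eta-\mathbf Y_{\eta-H}-\mathbf Y_{\eta+H}.
$$
Apply the seminorm $\mathcal N_{i+1}\le\mathcal D$. By (7) and (5), $c_1\Delta H\le2\sqrt T\,\mathcal T_{s,e}$. Thus
$$
\mathcal T_{s,e}\ge C''\Delta T^{\beta-1/2}>\pi, \tag{9}
$$
and the algorithm splits at $b=\tilde b$.

*Localisation.* Take $\nu=|\langle\mathbf p,\cdot\rangle|$, which is convex. By (3), $M=\nu(\mathcal X_b)\ge\mathcal T_{s,e}>\pi$. So (8) forces
$$
\eta_i+h<s+2h<b<e-2h<\eta_k-h . \tag{10}
$$
Suppose that $b$ is at distance at least $h$ from every change-point, say $\eta_r<b<\eta_{r+1}$ with $i\le r<k$. Let $u$ and $v$ be the least and greatest elements of $[\eta_r,\eta_{r+1}]\cap\mathcal B$. Then $u\le\eta_r\vee(s+h)$ and $v\ge\eta_{r+1}\wedge(e-h)$, whence
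$$
(b-u)\wedge(v-b)\ge h,\qquad v-u\ge cT^\beta-4h\ge cT^\beta/2 .
$$
The signal is constant on $(u,v]$. Hence (9), Lemma 5.2(a), (4) and (5) give
$$
C''\Delta T^{\beta-1/2}\cdot\frac{cT^{\beta-1}}2\le M\,\frac{v-u}{e-s}\le2n^\varphi\lambda\sqrt{T/h}.
$$
This says $h\le\{4K/(cC'')\}^2\rho_T$, contrary to the choice of $c_0$. So $|b-\eta_r|<h$ for some $r$, and $i<r<k$ by (10).

The two new intervals therefore have types $(i,r)$ and $(r,k)$. By induction on $k-i$, an interval of type $(i,k)$ yields exactly $k-i-1$ estimates, lying in order at distance less than $h$ from $\eta_{i+1},\dots,\eta_{k-1}$. Since $(0,T]$ has type $(0,N+1)$, this proves the claim for the projected algorithm.

If $n=1$, then $\mathcal D=|\langle\mathbf p,\cdot\rangle|$ and the two algorithms agree. If $N=1$, Section 5.2 localises the printed split point, provided we also take $c_0>(8K/c_1)^2$. Stopping and detection are unchanged. ∎

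### 5.4. Proof of Theorem 3.4

Let $J=[0.48,0.52]$, and take $\tau\in J$ with $\tau T$ an integer. Define $F=(F_1,F_2)$ by $F(x)=(1,x-\tau)$ on $J$ and $F(0)=F(1)=(0,0)$, interpolating linearly on the rest of $[0,1]$. Set
$$
f_{j,t}=T\{F_j(t/T)-F_j((t-1)/T)\}.
$$
The first signal takes the successive values $25/12,\ 0,\ -25/12$. The second equals $1$ on the middle segment and lies in $[-1/12,0]$ on the others. The stated bounds on signals and jumps follow.

By (A6), $\gamma=\hat\sigma_1/\hat\sigma_2\in[1/2,2]$, so $\gamma|F_2|\le F_1/3$ everywhere. For $n=2$ and $|y_2|\le|y_1|/3$,
$$
\mathcal D_1(\mathbf y)=(3/4)^\varphi\big(|y_1|-|y_2|/3\big)\ge\tfrac23|y_1|\ge\tfrac12(|y_1|+|y_2|)=\mathcal D_2(\mathbf y).
$$
Hence, by (4) and (6), on the interval $(0,T]$ we have, uniformly in $b\in\mathcal B$,
$$
\mathcal D(\mathcal X_b)=\frac{a_1\sqrt T}{\hat\sigma_1}\,\psi(b/T)+O(\log T),\qquad \psi(x)=\frac{F_1(x)-\gamma|F_2(x)|/3}{\sqrt{x(1-x)}} .
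$$

We claim that $(\log\psi)'$, wherever it exists, has the sign of $\tau-x$ and modulus at least $1/12$. Outside $J$ it equals $\operatorname{sign}(\tau-x)/\{2x(1-x)\}$. On $J$, the numerator of $\psi$ is $1-\gamma|x-\tau|/3$, whose logarithmic derivative has the required sign and modulus at least $1/6$. That of the denominator has modulus $|1-2x|/\{2x(1-x)\}<1/12$ there. The claim follows, and so
$$
\psi(x)\le\psi(\tau)\exp(-|x-\tau|/12),\qquad \psi(\tau)\ge2 .
$$
Comparing the statistic at $\hat b$ and at $\tau T$ gives
$$
\hat b=\tau T+O(\sqrt T\log T). \tag{11}
$$

For (a), take $\tau=1/2$. The algorithm either stops at once or records $\hat b$, which by (11) is at distance $(0.02+o(1))T$ from both change-points.

For (b), take $\tau T=\eta_1+\lfloor T^{3/4}\rfloor$. As $\mathcal T_{0,T}$ is of order $\sqrt T$, the algorithm splits at $\hat b=\eta_1+(1+o(1))T^{3/4}$. On $(0,\hat b]$ the signal is constant apart from $O(T^{3/4})$ times. The Cauchy–Schwarz bound used for (8) gives $\mathcal T_{0,\hat b}=O(T^{3/8})<\pi$. So $\hat b$ is the leftmost estimate, which proves (b). ∎

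**Remark 5.1.** The failure in (a) persists in growing dimension. Repeat each signal $q=n/2$ times and take $\hat\sigma_j=1$. If $\mathbf y$ has $q$ entries of modulus $A$ and $q$ of modulus $B\le A/3$, then
$$
\mathcal D_m(\mathbf y)=\Big\{\frac{m(2n-m)}{2n}\Big\}^{\varphi-1}\sum_{j\le m}\Big(|y_{(j)}|-\frac{A+B}4\Big).
$$
This is nondecreasing for $m\le q$ and nonincreasing for $m\ge q$, so $\mathcal D(\mathbf y)=a_q(A-B/3)$. Since $a_q\ge n^\varphi/4$ and the noise contributes $O(n^\varphi\log T)$, (11) is unchanged.

## References

Barigozzi, M., Cho, H. and Fryzlewicz, P. (2018). Simultaneous multiple change-point and factor analysis for high-dimensional time series. *J. Econometrics* **206**, 187–225.

Ben Hariz, S., Wylie, J. J. and Zhang, Q. (2007). Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences. *Ann. Statist.* **35**, 1802–1826.

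Bosq, D. (1998). *Nonparametric Statistics for Stochastic Processes*, 2nd ed. Springer.

Cho, H. (2016). Change-point detection in panel data via double CUSUM statistic. *Electron. J. Stat.* **10**, 2000–2038. Statements and numbering refer to arXiv:1611.08631.

Cho, H. and Fryzlewicz, P. (2015). Multiple-change-point detection for high dimensional time series via sparsified binary segmentation. *J. R. Stat. Soc. B* **77**, 475–507; authors' correction note of 28 January 2015.

Dümbgen, L. (1991). The asymptotic behavior of some nonparametric change-point estimators. *Ann. Statist.* **19**, 1471–1495.

Fryzlewicz, P. (2014). Wild binary segmentation for multiple change-point detection. *Ann. Statist.* **42**, 2243–2281.

Kovács, S., Li, H., Haubner, L., Munk, A. and Bühlmann, P. (2020). Optimistic search strategy: change point detection for large-scale data via adaptive logarithmic queries. arXiv:2010.10194.

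Merlevède, F., Peligrad, M. and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probab. Theory Related Fields* **151**, 435–474.

Rio, E. (1993). Covariance inequalities for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* **29**, 587–597.

Venkatraman, E. S. (1992). *Consistency results in multiple change-point problems.* Technical report, Department of Statistics, Stanford University.

Vostrikova, L. Yu. (1981). Detecting "disorder" in multidimensional random processes. *Soviet Math. Dokl.* **24**, 55–59.

Wang, D., Yu, Y. and Rinaldo, A. (2020). Univariate mean change point detection: penalization, CUSUM and optimality. *Electron. J. Stat.* **14**, 1917–1961.

Wang, D., Yu, Y. and Rinaldo, A. (2021). Optimal covariance change point localization in high dimensions. *Bernoulli* **27**, 554–575.

Wang, T. and Samworth, R. J. (2018). High dimensional change point estimation via sparse projection. *J. R. Stat. Soc. B* **80**, 57–83.
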